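# Differential Privacy without Replicability in Infinite Dimensions: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that differential privacy does not imply replicability. The implication is known when the output space is finite or the data domain is countable, and Bun et al. (2023) asked whether its last step, from perfect generalization to replicability, is possible on general output spaces. Our counterexample is the estimation, in the supremum norm, of the mean of a distribution on $[0,1]^{\mathbb N}$ with total variance at most one. For constant parameters, private and perfectly generalizing algorithms solve this task with a constant number of samples. No measurable algorithm solves it replicably, whatever its sample size and its supply of shared randomness. We also prove that correlated sampling is impossible on every uncountable standard Borel space: every measurable sampler disagrees with probability one on some pair of arbitrarily close distributions. In contrast, we construct a correlated sampler for all discrete distributions on such a space, which restores the implication for private algorithms with discrete output laws.

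*Keywords:* Replicability, Differential privacy, Correlated sampling, Perfect generalization, Mean estimation

## 1 Introduction

A learning algorithm is replicable if two runs on independent samples, with the same random seed, return the same output with high probability (Impagliazzo et al., 2022). A second team can then verify a published analysis by repeating it on fresh data.

Replicability is closely related to differential privacy (DP; Dwork et al., 2006), perfect generalization (Cummings et al., 2016) and total variation (TV) indistinguishability (Kalavasis et al., 2023). These three notions ask that two output *distributions* be close, whereas replicability asks that two *outputs* be equal. Bun et al. (2023) showed that this difference is statistically immaterial on finite output spaces: a private algorithm can be made replicable with a near-quadratic increase in sample size. Kalavasis et al. (2023) converted TV indistinguishability into replicability on countable data domains.

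Both conversions rely on correlated sampling, which turns close distributions into equal samples by means of a shared seed. Its extension to infinite spaces was raised by Bavarian et al. (2020) and is recorded as open by Karbasi et al. (2023, Appendix C.2). A Poisson construction handles any family of distributions with densities against one reference measure (Angel and Spinka, 2019; Li and Anantharam, 2019). However, the output laws of an approximately private algorithm on real-valued data need not have such a reference measure. Bun et al. (2023) therefore asked whether perfectly generalizing algorithms can be made replicable on infinite output spaces in general.

A positive answer looks plausible, because the cost of the finite conversion does not depend on the size of the space. We prove that the answer is negative, assuming only that an algorithm is a measurable function of its sample and its seed. Section A of the Supplementary Material reviews the literature and the origin of the tools we use.

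We make three contributions.

(1) We exhibit a mean estimation task that has private, TV-indistinguishable and perfectly generalizing solutions, but no replicable solution at any sample size. The earlier separations of Bun et al. (2023) are quadratic in sample size or rest on cryptographic assumptions.

(2) We prove that no measurable correlated sampler has a nontrivial guarantee for all distributions on an uncountable standard Borel space. The failure already occurs for sequences of independent bits.

(3) We give two positive results that delimit the obstruction. Discrete distributions admit a correlated sampler, although they have no common reference measure. If measurability is required only for one data distribution at a time, a non-constructive conversion always exists.

**Roadmap:** Section 2 defines the stability notions and recalls correlated sampling. Section 3 presents our algorithms and assumptions. Section 4 states the results and explains the mechanism behind the lower bounds, and Section 5 lists open directions. All proofs are in the Supplementary Material.

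## 2 Preliminary

### 2.1 Problem Setup

The data domain $\mathcal X$ and the output space $\mathcal Y$ are standard Borel spaces, such as $\mathbb R^d$, $\mathbb R^{\mathbb N}$ or $\{0,1\}^{\mathbb N}$. An algorithm maps a sample $S\in\mathcal X^m$ and a seed $r$ to an output $A(S,r)\in\mathcal Y\cup\{\bot\}$. The seed is drawn from an arbitrary probability space $R$. We write $A_S$ for the law of the output given $S$.

A task consists of a family of distributions on $\mathcal X$ and, for each member $D$, a measurable set of correct outputs. The symbol $\bot$ is never correct. An algorithm has failure probability $\beta$ if, for every $D$ in the family, its output on $S\sim D^m$ is correct with probability at least $1-\beta$.

Two laws are $(\varepsilon,\delta)$-close if $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$ for all measurable $O$. In the following definitions, $D$ ranges over all distributions on $\mathcal X$, and $S,S'\sim D^m$ are independent. The algorithm $A$ is

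- *$\rho$-replicable* if $\Pr_{S,S',r}[A(S,r)\ne A(S',r)]\le\rho$;
- *$\rho$-TV-indistinguishable* if $\mathbb E\,\mathrm{TV}(A_S,A_{S'})\le\rho$;
- *$(\gamma,\varepsilon,\delta)$-perfectly generalizing* if there is a law $\mathrm{Sim}_D$ that is $(\varepsilon,\delta)$-close to $A_S$ with probability at least $1-\gamma$;
- *$(\varepsilon,\delta)$-DP* if its output laws on any two samples that differ in one entry are $(\varepsilon,\delta)$-close.

A $\rho$-TV-indistinguishable algorithm is $(\sqrt\rho,0,\sqrt\rho)$-perfectly generalizing. To see this, take $\mathrm{Sim}_D=\mathbb E A_S$ and use the convexity of TV and Markov's inequality.

### 2.2 Correlated Sampling and the First-Arrival Rule

A correlated sampler for a family of laws is a map $f(P,r)$ with $f(P,r)\sim P$ for every member $P$. The aim is to make $\Pr_r[f(P,r)\ne f(Q,r)]$ small whenever $\mathrm{TV}(P,Q)$ is small. Algorithm 1 is the standard construction, stated on a $\sigma$-finite measure space $(\mathcal Z,\kappa)$.

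> **Algorithm 1: First-arrival rule**
>
> **Input:** a set $K\subseteq\mathcal Z$ with $\kappa(K)=1$.
>
> **Seed:** a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $\kappa\otimes\mathrm{Leb}$.
>
> **Output:** the location $z$ of the point $(z,t)$ that has the least $t$ among those with $z\in K$.

If every law $P$ in the family has a density $p$ against a fixed measure, one applies this rule to $K=\{(y,v):0<v<p(y)\}$ and returns $y$. The disagreement probability is then at most $2\,\mathrm{TV}(P,Q)$, by Lemma B.1. The reference measure must be fixed before either party sees its input.

## 3 Algorithms and Assumptions

Our first algorithm makes a weakly TV-indistinguishable algorithm private. It runs the exponential mechanism on the region under the graphs of several densities.

> **Algorithm 2: Density voting**
>
> **Input:** an algorithm $B$ on $n$ samples; $\varepsilon,\delta,\beta\in(0,1)$; batches $S_1,\dots,S_k\in\mathcal X^n$, where $k=2\lceil16\varepsilon^{-1}\log(4/(\beta\delta))\rceil$.
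>
> 1. Take densities $p_i$ of $B_{S_i}$ against any common finite measure $\mu$. For $v>0$, set $N(y,v)=\#\{i:v<p_i(y)\}$.
> 2. With $w(t)=\exp(\frac\varepsilon2\min\{t,k/2\})-1$, define the measure
> $$W(dy)=\Big(\int_0^\infty w(N(y,v))\,dv\Big)\mu(dy),$$
> and give a new symbol $\bot$ the mass $W(\{\bot\})=1/\delta$.
>
> **Output:** a draw from $W/Z$, where $Z$ is the total mass of $W$.

The inner integral is homogeneous of degree one in $(p_1,\dots,p_k)$. Hence $W$ does not depend on $\mu$, which may be chosen after seeing the data.

Our second algorithm is a correlated sampler for discrete laws, that is, laws carried by a countable set. Identify the output space with a Borel subset of $\{0,1\}^{\mathbb N}$, and let $[u]$ be the set of sequences that begin with the finite string $u$. For a finite set $L$ and $a\in L$, the *name* of $a$ in $L$ is the shortest prefix $u$ of $a$ such that $[u]\cap L=\{a\}$.

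> **Algorithm 3: Prefix sampler**
>
> **Input:** a discrete law $P$.
>
> 1. For $v>0$, let $L_v(P)=\{a:P(\{a\})\ge v\}$.
> 2. On $\{0,1\}^*\times(0,\infty)$, with counting measure times Lebesgue measure, run Algorithm 1 with
> $$K_P=\{(u,v):u\text{ is the name of an element of }L_v(P)\}.$$
>
> **Output:** the element of $L_v(P)$ named $u$, where $(u,v)$ is the selected point.

### 3.1 Assumptions

**Assumption 3.1 (Measurability).** Algorithms and samplers are jointly measurable in their input and their seed. Sets of laws carry the $\sigma$-algebra generated by the maps $P\mapsto P(O)$.

**Assumption 3.2 (Bounded Total Variance).** The distribution $D$ on $[0,1]^{\mathbb N}$ satisfies $\sum_j\mathrm{Var}_D(x_j)\le1$.

Assumption 3.1 is in force everywhere except in Section G. It holds for any program that writes each output bit after reading finitely many bits of its input and seed, and it is preserved by pointwise limits. It imposes no bound on running time, and it does not require continuity or computability.

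Assumption 3.2 defines our task. In *$\alpha$-mean estimation*, the family consists of the distributions satisfying it, and $y\in\mathbb R^{\mathbb N}$ is correct if
$$\sup_j|y_j-\mathbb E_Dx_j|\le\alpha .$$
In other words, one must answer countably many statistical queries whose covariance has trace at most one.

## 4 Theoretical Results

Section 4.1 states the separation and the results on correlated sampling. Section 4.2 presents the theorem from which both lower bounds follow.

### 4.1 Main Results

**Theorem 4.1 (Separation).** *Fix $\alpha\in(0,1/2)$.*

*(a) For all $\varepsilon,\delta,\rho\in(0,1)$, $\alpha$-mean estimation is solved with failure probability $0.01$ by an $(\varepsilon,\delta)$-DP algorithm and by a $\rho$-TV-indistinguishable algorithm, with respective sample sizes*
$$O\Big(\frac{\log(2/\delta)}{\alpha^2\varepsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{\log^2(2/\rho)}{\alpha^2\rho^2}\Big).$$

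*(b) Let $(A_m)_{m\ge1}$ be any algorithms, where $A_m$ takes $m$ samples. There is a distribution $D$ satisfying Assumption 3.2 such that, for every $m$,*
$$\Pr_{S,S'\sim D^m,\;r}\big[A_m(S,r)=A_m(S',r)\text{ and this output is correct}\big]=0 .$$

By part (a), the task has perfectly generalizing solutions with arbitrarily small parameters. By part (b), it has no $\rho$-replicable solution with failure probability $\beta$ when $\rho+\beta<1$. This answers the question of Bun et al. (2023). The range of $\alpha$ cannot be enlarged, since the constant estimate $1/2$ has error at most $1/2$.

Part (b) also covers algorithms that draw samples until a finite stopping time. One takes $A_m$ to be the output if the algorithm has stopped by time $m$, and $\bot$ otherwise.

In any finite dimension $d$, the output laws in part (a) have Lebesgue densities apart from an atom at $\bot$. Algorithm 1 then gives replicability with a sample size independent of $d$. These finite-dimensional solutions have no measurable counterpart in infinite dimension.

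**Theorem 4.2 (No correlated sampling).** *Let $f$ and $g$ map a law on $\{0,1\}^{\mathbb N}$ and a seed to a point of $\{0,1\}^{\mathbb N}$. Suppose that $f(P,r)\sim P$ for every product law $P$. Then for every $\eta>0$ there are product laws $P,Q$ with*
$$\mathrm{TV}(P,Q)\le\eta,\qquad\Pr_r[f(P,r)=g(Q,r)]=0 .$$
*If the law of $f(P,r)$ is only within TV distance $\zeta$ of $P$, the same conclusion holds with probability at most $\zeta$ in place of $0$.*

All uncountable standard Borel spaces are isomorphic, so none of them admits a correlated sampler with a nontrivial guarantee for all laws. This includes $[0,1]$.

Theorem 4.2 also applies to seeded text generation. Consider a decoder that emits tokens one at a time and may inspect any finite number of next-token probabilities before each emission. For some two models within TV distance $\eta$, the probability that their first $n$ tokens agree tends to zero as $n\to\infty$. If $n$ is announced in advance, Algorithm 1 achieves agreement probability at least $1-2\eta$.

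The absence of a reference measure is not by itself an obstruction.

**Theorem 4.3 (Discrete laws).**

*(a) On every standard Borel space, Algorithm 3 is a correlated sampler for the family of all discrete laws. Its disagreement probability is at most $6\,\mathrm{TV}(P,Q)$.*

*(b) Let $\rho\in(0,1)$, and let $M$ be a $(1,\rho^2/(144m))$-DP algorithm on $m$ samples such that every $M_S$ is discrete. There is a $\rho$-replicable algorithm on $\lceil144m^2/\rho^2\rceil$ samples that has the same output distribution as $M$ under every $D$.*

Part (b) allows the support of $M_S$ to vary over an uncountable space. It applies, for example, to algorithms that end with a private histogram or a private selection from a finite, data-dependent list.

The upper bounds in Theorem 4.1 come from the following general statement.

**Proposition 4.4.** *Suppose that $B$ uses $n$ samples, has failure probability $\beta$ for a task, and satisfies $\mathbb E\,\mathrm{TV}(B_S,B_{S'})\le1/8$ for every $D$ in the family. Then Algorithm 2 is $(\varepsilon,\delta)$-DP and has failure probability $5\beta$. For any $\rho\in(0,1)$, a suitable choice of $\varepsilon,\delta$ makes it $\rho$-TV-indistinguishable with $O(n\rho^{-2}\log^2(4/(\beta\rho)))$ samples.*

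### 4.2 Agreement Behavior under Small Shifts

Let $\Theta=(\mathbb R/2\mathbb Z)^{\mathbb N}$, with the product topology and the uniform product measure. A real sequence acts on $\Theta$ by addition modulo $2$. Define the 1-Lipschitz function $\tau(t)=\mathrm{dist}(t,2\mathbb Z)\in[0,1]$, and apply it to sequences coordinatewise.

Fix $b\in(0,1/2)$. We say that $y\in\mathbb R^{\mathbb N}$ *fits* $\theta\in\Theta$ if, for all $j$,
$$\tau(\theta_j)\le b\ \Rightarrow\ y_j<\tfrac12,\qquad\tau(\theta_j)\ge1-b\ \Rightarrow\ y_j>\tfrac12 .$$
The symbol $\bot$ fits nothing.

Let $\Omega$ be any probability space, and let $F,F':\Theta\times\Omega\to\mathbb R^{\mathbb N}\cup\{\bot\}$ be measurable. For independent $\theta$ and $\omega$, set
$$E(h)=\{(\theta,\omega):F(\theta,\omega)=F'(\theta+h,\omega)\text{ and }F(\theta,\omega)\text{ fits }\theta\},\qquad\phi(h)=\Pr[E(h)] .$$

**Theorem 4.5 (Generic disagreement).** *The set $\{h\in\ell_2:\phi(h)=0\}$ is a countable intersection of dense open subsets of $\ell_2$.*

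The proof, in Section C, rests on one inequality. Let $e_j$ be the $j$-th unit vector. For every $h$ and every integer $q\ge1/b$,
$$\limsup_{j\to\infty}\phi\big(h+\tfrac2qe_j\big)\le\big(1-\tfrac1q\big)\phi(h).\tag{1}$$
A measurable event barely depends on a remote coordinate, so shifting that coordinate cannot repair an existing disagreement. On the other hand, a fitting output must change at least once as the coordinate goes around its circle in $q$ steps.

Applying (1) at $Kq$ successively more remote coordinates multiplies the agreement probability by at most about $e^{-K}$. The total shift has Euclidean norm only $2\sqrt{K/q}$.

Theorem 4.1(b) needs one more idea, because an algorithm with several samples can see where they vary and adapt its rounding. We add infinitely many shifts to the data, each switched on by its own fair coin. Almost surely, some shift is off throughout the first sample and on throughout the second. Neither run observes any variation along that shift.

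## 5 Conclusions and Future Work

We have shown that privacy, perfect generalization and TV indistinguishability do not imply replicability on general output spaces, and that correlated sampling fails there completely. The conversion from privacy survives for discrete output laws. Section G shows that the measurability hypothesis in our lower bounds cannot be removed.

Our example is an estimation task. For binary concept classes, private and replicable PAC learnability are both governed by the Littlestone dimension, and it remains open whether partial concept classes can separate them. It would also be useful to characterize the families of laws that admit a measurable correlated sampler, and to determine the best constant in Theorem 4.3(a).

---

# Supplementary Material

Section A discusses related work, and Section B collects notation and lemmas. Sections C and D prove the lower bounds, Section E proves the positive results, and Section F proves the lemmas. Section G weakens Assumption 3.1.

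## A Related Work

**Replicability and privacy:** Ghazi et al. (2021) used correlated sampling to obtain private learners from stable ones. The closest works to ours are Bun et al. (2023) and Kalavasis et al. (2023), whose conversions assume a finite output space and a countable domain, respectively. Banihashem et al. (2026) use correlated sampling to compose replicable algorithms. Proposition 4.4 and Lemma B.2 are versions of implications known in the discrete setting, and we prove them directly so that they hold on general spaces. Algorithm 2 adapts the sparse selection mechanism of Ghazi et al. (2020).

**Correlated sampling:** The finite constructions are due to Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2009), and Bavarian et al. (2020) studied their optimality. Algorithm 1 is the Poisson version, as in Angel and Spinka (2019) and Li and Anantharam (2019). Abstract couplings of uncountable families can be obtained from it, but they need not depend measurably on the input law. Theorem 4.2 shows that in general they cannot. Daliri et al. (2024) apply correlated sampling to language models.

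**Foams and rounding:** The observation that a rounding must cut every coordinate cycle underlies the connection between foams and the odd cycle game (Feige et al., 2007). Kindler et al. (2008) constructed roundings of $\mathbb R^d$ with dimension-free Euclidean stability, and we use their squared-cosine density. Hopkins et al. (2024) related such roundings to replicable mean estimation. Theorem 4.5 excludes an infinite-dimensional analogue.

**Borel maps on sequence spaces:** Restricting a Borel map to widely separated coordinates is a familiar device in descriptive set theory. Dougherty and Hjorth (1999) used it to distinguish the $\ell^p$ equivalence relations. Our iteration of (1) is similar in spirit, but uses none of their results.

## B Preliminary Settings

### B.1 Notations and Standard Facts

We write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le H$. For $G\subseteq\Theta\times\Omega$ and $h\in\Theta$, let
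$$G^h=\{(\theta,\omega):(\theta+h,\omega)\in G\}.$$
Translation invariance gives $\Pr[G^h]=\Pr[G]$.

A subset of a Polish space is *comeager* if it contains a countable intersection of dense open sets. Countable intersections of comeager sets are comeager, and comeager sets are dense by the Baire category theorem. We use the following case of the Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41): a Borel subset of a product $U\times V$ of Polish spaces is comeager if its section at every $u\in U$ is comeager in $V$.

Densities can be chosen jointly measurably. For finite measures $P,\mu$ on $\{0,1\}^{\mathbb N}$, martingale convergence shows that
$$p(y)=\limsup_{t\to\infty}\frac{P([y_1\cdots y_t])}{\mu([y_1\cdots y_t])}\tag{2}$$
is a density of the part of $P$ that is absolutely continuous with respect to $\mu$. We set it to zero where it is undefined or infinite. It is measurable in $(P,\mu,y)$. In particular, TV is measurable, and the output law of Algorithm 2 is a Markov kernel. Every Markov kernel into a standard Borel space is realized by a measurable function of its input and a uniform seed.

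### B.2 Preliminary Lemmas

**Lemma B.1 (First arrival).** *The output of Algorithm 1 has law $\kappa|_K$. If $G\subseteq K\cap K'$, then the runs on $K$ and $K'$ select the same point of $G$ with probability at least $2\kappa(G)-1$.*

**Lemma B.2 (Privacy bound).** *Suppose that the input of $M$ consists of $k$ blocks, and that replacing any one block gives $(\varepsilon,\delta)$-close output laws. Then $M$ is $\sqrt{k(\varepsilon^2/2+2\delta)}$-TV-indistinguishable.*

**Lemma B.3 (Product bound).** *For countable products, $\mathrm{TV}(\bigotimes_jP_j,\bigotimes_jQ_j)^2\le\sum_jH^2(P_j,Q_j)$.*

**Lemma B.4 (Continuity of translation).** *If $G\subseteq\Theta\times\Omega$ is measurable and $h_n\to h$ in $\Theta$, then $\Pr[G^{h_n}\triangle G^h]\to0$.*

## C Proof of Theorem 4.5

**Step 1: semicontinuity.** We claim that
$$h_n\to h\text{ in }\Theta\quad\Longrightarrow\quad\Pr[E(h_n)\setminus E(h)]\to0.\tag{3}$$
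Choose Borel sets $U_1,U_2,\dots$ that separate the points of $\mathbb R^{\mathbb N}\cup\{\bot\}$. Let $E_L(h)$ be the event that $F(\theta,\omega)$ fits $\theta$ and
$$\mathbf 1_{U_l}(F(\theta,\omega))=\mathbf 1_{U_l}(F'(\theta+h,\omega))\qquad\text{for all }l\le L .$$
These events decrease to $E(h)$ as $L\to\infty$. Each $E_L(h)$ is a finite Boolean combination of fixed events and of the translates $\{F'\in U_l\}^h$. Lemma B.4 therefore gives $\Pr[E_L(h_n)\triangle E_L(h)]\to0$. Since $E(h_n)\subseteq E_L(h_n)$,
$$\limsup_n\Pr[E(h_n)\setminus E(h)]\le\Pr[E_L(h)\setminus E(h)] .$$
Letting $L\to\infty$ proves (3).

**Step 2: proof of (1).** Fix $h$ and an integer $q\ge1/b$. Put $v_j=(2/q)e_j$ and $G_j=E(h)\cap E(h+v_j)$. We first show that
$$\bigcap_{i=0}^{q-1}G_j^{\,iv_j}=\emptyset.\tag{4}$$
Suppose that $(\theta,\omega)$ lies in this intersection. Write $\theta^{(i)}=\theta+iv_j$, with $i$ taken modulo $q$. Membership of $(\theta^{(i)},\omega)$ in $E(h+v_j)$ and of $(\theta^{(i+1)},\omega)$ in $E(h)$ gives
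$$F(\theta^{(i)},\omega)=F'(\theta^{(i+1)}+h,\omega)=F(\theta^{(i+1)},\omega).$$
Thus a single vector $y$ fits every $\theta^{(i)}$.

The $j$-th coordinates of these points form a grid of spacing $2/q$ on the circle. One grid point is within $1/q\le b$ of $0$, which forces $y_j<1/2$. One is within $b$ of $1$, which forces $y_j>1/2$. This contradiction proves (4).

By (4), every point belongs to at most $q-1$ of the sets $G_j^{\,iv_j}$. Each of them has probability $\Pr[G_j]$, and $G_j\subseteq E(h)$. Hence
$$q\Pr[G_j]\le(q-1)\Pr\Big[\bigcup_{i=0}^{q-1}E(h)^{iv_j}\Big].$$
For each fixed $i$, we have $iv_j\to0$ in the product topology as $j\to\infty$. By Lemma B.4, the probability on the right tends to $\phi(h)$. Finally,
$$\phi(h+v_j)=\Pr[G_j]+\Pr[E(h+v_j)\setminus E(h)],$$
and the last term tends to zero by (3). This proves (1).

**Step 3: category.** For $\zeta>0$, let $O_\zeta=\{h\in\ell_2:\phi(h)<\zeta\}$. Convergence in $\ell_2$ implies convergence in $\Theta$. By (3), $\phi$ is upper semicontinuous on $\ell_2$, so $O_\zeta$ is open.

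To prove density, fix $h^{(0)}\in\ell_2$ and an integer $K\ge1$ with $e^{-K}<\zeta/2$. For an integer $q\ge1/b$, put $J=Kq$. Using (1), choose $j_1<\dots<j_J$ inductively so that $h^{(i)}=h^{(i-1)}+(2/q)e_{j_i}$ satisfies
$$\phi(h^{(i)})\le\big(1-\tfrac1q\big)\phi(h^{(i-1)})+\frac{\zeta}{2J}.$$
Then
$$\phi(h^{(J)})\le e^{-K}+\zeta/2<\zeta,\qquad\|h^{(J)}-h^{(0)}\|_2=2\sqrt{K/q}.$$
Since $q$ can be arbitrarily large, $O_\zeta$ is dense. The zero set of $\phi$ is $\bigcap_{n\ge1}O_{1/n}$. ∎

## D Proof of Theorems 4.1(b) and 4.2

### D.1 Proof of Theorem 4.1(b)

**The distributions.** Set $b=(1-2\alpha)/6$, so that $\alpha+2b<1/2$. For $k\ge1$, let $\mathcal H_k$ be the open ball of radius $b2^{-k}$ about the origin of $\ell_2$. The product $\mathcal H=\prod_k\mathcal H_k$ is a Polish space.

For $\theta\in\Theta$, $\mathbf h=(h_k)_k\in\mathcal H$ and $\xi\in\{0,1\}^{\mathbb N}$, define
$$x(\theta,\mathbf h,\xi)=\tau\Big(\theta+\sum_k\xi_kh_k\Big)\in[0,1]^{\mathbb N}.$$
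The series converges uniformly, so this map is continuous. Let $D_{\theta,\mathbf h}$ be its law when the $\xi_k$ are independent fair bits.

Because $\tau$ is 1-Lipschitz, $\|x(\theta,\mathbf h,\xi)-\tau(\theta)\|_2\le b$. Hence $D_{\theta,\mathbf h}$ satisfies Assumption 3.2, and every coordinate of its mean is within $b$ of the corresponding coordinate of $\tau(\theta)$. A correct output $y$ therefore has $|y_j-\tau(\theta_j)|\le\alpha+b$ for all $j$. Since $\alpha+2b<1/2$, every correct output fits $\theta$.

**One hidden shift.** Fix $m$. Draw $\theta$, the seed $r$, and sequences $\xi^1,\dots,\xi^{2m}$ independently. Set
$$S=(x(\theta,\mathbf h,\xi^i))_{i\le m},\qquad S'=(x(\theta,\mathbf h,\xi^i))_{m<i\le2m}.$$
Given $\theta$, these are independent samples from $D_{\theta,\mathbf h}^m$.

Let $C_m(\mathbf h)$ be the event that $A_m(S,r)=A_m(S',r)$ and this output fits $\theta$. Let $T_k$ be the event that $\xi^i_k=0$ for all $i\le m$ and $\xi^i_k=1$ for all $i>m$. Define
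$$\Phi_{m,k}(\mathbf h)=\Pr[C_m(\mathbf h)\mid T_k].$$
By Assumption 3.1 and Tonelli's theorem, $\Phi_{m,k}$ is a Borel function on $\mathcal H$.

Now fix $k$ and all $h_l$ with $l\ne k$. Let $\omega$ consist of $r$ and all the bits $\xi^i_l$ with $l\ne k$. Define
$$F(\theta,\omega)=A_m\Big(\big(\tau(\theta+\textstyle\sum_{l\ne k}\xi^i_lh_l)\big)_{i\le m},\,r\Big),$$
and define $F'$ in the same way using the indices $m<i\le2m$. Neither map depends on $h_k$.

The event $T_k$ is independent of $(\theta,\omega)$, and on this event
$$A_m(S,r)=F(\theta,\omega),\qquad A_m(S',r)=F'(\theta+h_k,\omega).$$
Thus $\Phi_{m,k}(\mathbf h)=\phi(h_k)$, where $\phi$ is the function associated with $F,F'$ in Section 4.2. By Theorem 4.5, it vanishes for a comeager set of $h_k\in\mathcal H_k$.

This holds for every choice of $(h_l)_{l\ne k}$. The Kuratowski–Ulam theorem shows that the Borel set $\{\Phi_{m,k}=0\}$ is comeager in $\mathcal H$.

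**All shifts together.** Choose $\mathbf h$ in the intersection of these sets over all $m$ and $k$. For fixed $m$, the events $T_1,T_2,\dots$ are independent, and each has probability $4^{-m}$. Almost surely one of them occurs, so
$$\Pr[C_m(\mathbf h)]\le\sum_k\Pr[T_k]\,\Phi_{m,k}(\mathbf h)=0 .$$
By Fubini's theorem, for almost every $\theta$ we have $\Pr[C_m(\mathbf h)\mid\theta]=0$ for all $m$ simultaneously. For any such $\theta$, the distribution $D=D_{\theta,\mathbf h}$ has the required property. ∎

### D.2 Proof of Theorem 4.2

Take $b=1/4$, and define
$$a(t)=\pi\min\{(\tau(t)-\tfrac14)_+,\tfrac12\},\qquad P_\theta=\bigotimes_j\mathrm{Bernoulli}\big(\sin^2a(\theta_j)\big).$$
The map $\theta\mapsto P_\theta$ is measurable. The $j$-th bit is surely $0$ when $\tau(\theta_j)\le1/4$, and surely $1$ when $\tau(\theta_j)\ge3/4$. A draw from $P_\theta$ therefore fits $\theta$ almost surely.

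The vector of square-root probabilities of the $j$-th bit is $(\cos a(\theta_j),\sin a(\theta_j))$, and $a$ is $\pi$-Lipschitz. By Lemma B.3,
$$\mathrm{TV}(P_\theta,P_{\theta+h})\le\pi\|h\|_2 .$$

Apply Theorem 4.5 to $F(\theta,r)=f(P_\theta,r)$ and $F'(\theta,r)=g(P_\theta,r)$. It gives $h$ with $\|h\|_2\le\eta/\pi$ and $\phi(h)=0$. By Fubini's theorem, there is a $\theta$ for which the event
$$\{f(P_\theta,r)=g(P_{\theta+h},r)\text{ and }f(P_\theta,r)\text{ fits }\theta\}$$
has probability zero. The probability that $f(P_\theta,r)$ does not fit $\theta$ is zero for an exact sampler, and at most $\zeta$ for an approximate one. Take $P=P_\theta$ and $Q=P_{\theta+h}$. ∎

## E Proof of Proposition 4.4 and Theorems 4.1(a) and 4.3

### E.1 Proof of Proposition 4.4

Write $K_i=\{(y,v):0<v<p_i(y)\}$. Each $K_i$ has measure one under $\kappa=\mu\otimes\mathrm{Leb}$, and $N=\sum_i\mathbf 1_{K_i}$.

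Put $w_*=w(k/2)$. The function $w$ is convex on $[0,k/2]$, vanishes at $0$ and is constant after $k/2$. Hence $w(t)\le2w_*t/k$, and for every set $O$ of outputs of $B$,
$$W(O)\le\frac{2w_*}{k}\sum_{i=1}^kB_{S_i}(O).\tag{5}$$
In particular, $Z$ is finite.

**Privacy.** Replace batch $i$, and mark the new quantities with a prime. Choose $\mu$ to dominate all $k+1$ laws, and put $\lambda=e^{\varepsilon/2}<2$. We have $N\le N'+\mathbf 1_{K_i}$ and $w(t+1)\le\lambda w(t)+\lambda-1$. Therefore
$$w(N)\le\lambda w(N')+(\lambda-1)\mathbf 1_{K_i}.$$
Integration gives $W(O)\le\lambda W'(O)+\lambda-1$ for every $O$. Exchanging the two inputs and treating $\bot$ separately gives
$$Z'\le\lambda(Z-\delta^{-1})+(\lambda-1)+\delta^{-1}\le\lambda Z .$$
Since $Z\ge1/\delta$, it follows that
$$W(O)/Z\le e^\varepsilon\,W'(O)/Z'+\delta .$$
Thus the output laws are $(\varepsilon,\delta)$-close even when a whole batch is replaced.

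**Accuracy.** Fix $D$ in the family. By averaging, there is a fixed sample $S_0$ with $\mathbb E_S\,\mathrm{TV}(B_{S_0},B_S)\le1/8$. The variables $t_i=\mathrm{TV}(B_{S_0},B_{S_i})$ are independent and lie in $[0,1]$. By Hoeffding's inequality, $\sum_it_i\le k/4$ except with probability at most $e^{-k/32}\le\beta/4$.

Assume this inequality, and let $\mu$ also dominate $B_{S_0}$, with corresponding region $K_0$. Then $\kappa(K_0\setminus K_i)=t_i$, so
$$\int_{K_0}(k-N)\,d\kappa\le k/4 .$$
By Markov's inequality, $N\ge k/2$ on a set of measure at least $1/2$. Hence $Z\ge w_*/2$.

The choice of $k$ gives $w_*\ge(4/(\beta\delta))^8-1\ge4/(\beta\delta)$. The new symbol $\bot$ is therefore returned with probability at most $\beta/2$. By (5), an incorrect output of $B$ is returned with probability at most $\frac4k\sum_iB_{S_i}(\text{incorrect})$, whose expectation is at most $4\beta$. The total failure probability is at most $5\beta$.

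**TV indistinguishability.** Let $\Lambda=\log(4/(\beta\rho))$. Choose $\varepsilon=c\rho^2/\Lambda$ and $\delta=\varepsilon^2$, for a constant $c\in(0,1)$. Then
$$k\le34\,\varepsilon^{-1}\log\frac4{\beta\varepsilon^2}\le34\,\varepsilon^{-1}\big(6+2\log(1/c)\big)\Lambda .$$
Consequently,
$$k(\varepsilon^2/2+2\delta)\le85c\big(6+2\log(1/c)\big)\rho^2\le\rho^2$$
for a small absolute constant $c$. Apply Lemma B.2 with the batches as blocks. The sample size is $nk=O(n\Lambda^2/\rho^2)$. ∎

### E.2 Proof of Theorem 4.1(a)

Let
$$\psi(z)=\sqrt{2/\alpha}\,\cos(\pi z/\alpha)\,\mathbf 1\{|z|\le\alpha/2\}.$$
This function is absolutely continuous, with $\|\psi\|_{L^2}=1$ and $\|\psi'\|_{L^2}=\pi/\alpha$. Hence $\|\psi-\psi(\cdot-s)\|_{L^2}\le\pi|s|/\alpha$.

Let $B$ compute the empirical mean $\bar x$ of $n=\lceil2000/\alpha^2\rceil$ samples, and add independent noise with density $\psi^2$ to each coordinate. Assumption 3.2 gives $\mathbb E\|\bar x-\mathbb E_Dx\|_2^2\le1/n$. The noise never exceeds $\alpha/2$ in absolute value, so $B$ fails with probability at most
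$$\Pr\big[\|\bar x-\mathbb E_Dx\|_2>\alpha/2\big]\le\frac4{n\alpha^2}\le\frac1{500}.$$
By Lemma B.3,
$$\mathbb E\,\mathrm{TV}(B_S,B_{S'})\le\frac\pi\alpha\,\mathbb E\|\bar x-\bar x'\|_2\le\frac\pi\alpha\sqrt{\frac2n}<\frac18 .$$
Proposition 4.4 with $\beta=1/500$ gives both algorithms. ∎

### E.3 Proof of Theorem 4.3

**Measurability.** Let $c(P,u,v)=|L_v(P)\cap[u]|$. The strings $u'$ with $P([u'])\ge v$ form a tree whose infinite branches are exactly the elements of $L_v(P)$. This tree has at most $1/v$ leaves and at most $1/v$ infinite branches. Hence
$$c(P,u,v)=\lim_{t\to\infty}\#\{u'\in\{0,1\}^t:[u']\subseteq[u],\ P([u'])\ge v\},$$
which is measurable in $(P,v)$.

A pair $(u,v)$ lies in $K_P$ exactly when $c(P,u,v)=1$ and either $u$ is empty or its parent has count at least two. The output is obtained from $u$ by repeatedly moving to the child with count one. All these operations are measurable.

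**Marginals.** For each $v\le P(\{a\})$, exactly one string names $a$ in $L_v(P)$. The part of $K_P$ that decodes to $a$ thus has measure $P(\{a\})$. Since $P$ is discrete, $K_P$ has measure one, and Lemma B.1 shows that the output has law $P$.

**Agreement.** Let $L_0\subseteq L$ be finite sets. The cylinders of the names in $L_0$ are disjoint, because intersecting cylinders are nested and each of these contains exactly one point of $L_0$. An element of $L_0$ keeps its name in $L$ unless its cylinder contains a point of $L\setminus L_0$. So at most $|L\setminus L_0|$ names change.

Apply this to $L\cap L'\subseteq L$ and to $L\cap L'\subseteq L'$. At least $|L\cap L'|-|L\triangle L'|$ elements have the same name in $L$ and $L'$.

Let $G$ be the set of pairs $(u,v)$ for which $u$ names the same point in $L_v(P)$ and in $L_v(Q)$. Integrating over $v$ gives
$$\kappa(G)\ge\sum_a\min\{P(\{a\}),Q(\{a\})\}-\sum_a|P(\{a\})-Q(\{a\})|=1-3\,\mathrm{TV}(P,Q).$$
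Lemma B.1 proves part (a).

**Conversion.** Put $m'=\lceil144m^2/\rho^2\rceil$, $s=m/m'$ and $\delta=\rho^2/(144m)$. Let $M'$ run $M$ on $m$ of its $m'$ inputs, drawn uniformly without replacement.

Such subsampling turns an $(\varepsilon,\delta)$-DP algorithm into a $(\log(1+s(e^\varepsilon-1)),s\delta)$-DP algorithm (Balle et al., 2018). Hence $M'$ is $(2s,s\delta)$-DP. By Lemma B.2,
$$\mathbb E\,\mathrm{TV}(M'_S,M'_{S'})\le\sqrt{2m^2/m'+2m\delta}\le\rho/6 .$$
Each $M'_S$ is a finite mixture of discrete laws. By part (a), running Algorithm 3 on $M'_S$ is $\rho$-replicable. A subsample of an i.i.d. sample is i.i.d., so the output distribution under $D$ is that of $M$. ∎

## F Proof of Lemmas B.1–B.4

**Proof of Lemma B.1.** The earliest Poisson point in a set of finite positive measure is distributed as the normalized restriction of $\kappa$ to that set. This gives the first claim. If the earliest point in $K\cup K'$ lies in $G$, both runs select it. This has probability
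$$\frac{\kappa(G)}{\kappa(K\cup K')}\ge\frac{\kappa(G)}{2-\kappa(G)}\ge2\kappa(G)-1 .\qquad∎$$

**Proof of Lemma B.2.** First let $P,Q$ be $(\varepsilon,\delta)$-close, with densities $p,q$. On $\{p>q\}$, put $p^*=\min\{p,e^\varepsilon q\}$. The function $t\mapsto(\sqrt t-\sqrt q)^2$ has derivative at most one, so
$$(\sqrt p-\sqrt q)^2\le(\sqrt{p^*}-\sqrt q)^2+p-p^*\le\frac{\varepsilon^2}4p+(p-e^\varepsilon q)_+ .$$
The last term integrates to at most $\delta$. Adding the symmetric bound on $\{q>p\}$ gives $H^2(P,Q)\le\varepsilon^2/2+2\delta$.

Now fix two inputs $S^0,S^1$. For $s\in\{0,1\}^k$, let $S^s$ take its $i$-th block from $S^{s_i}$. These finitely many inputs have output laws with a common dominating measure $\mu$. Let $\chi(s)\in L^2(\mu)$ be the square root of the density of $M_{S^s}$.

Write $\bar s$ for the complement of $s$, and $s^{\oplus i}$ for $s$ with bit $i$ flipped. Enflo's (1969) inequality states that, for uniform $s$,
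$$\mathbb E\|\chi(s)-\chi(\bar s)\|^2\le\sum_{i=1}^k\mathbb E\|\chi(s)-\chi(s^{\oplus i})\|^2 .$$
Indeed, in the Walsh expansion the two sides equal $4\sum_{|I|\text{ odd}}\|\hat\chi(I)\|^2$ and $4\sum_I|I|\,\|\hat\chi(I)\|^2$.

The right side is at most $k(\varepsilon^2/2+2\delta)$. If $S^0,S^1$ are independent i.i.d. samples, then $(S^s,S^{\bar s})$ has the same law as $(S^0,S^1)$. The claim follows from $\mathrm{TV}\le H$ and Jensen's inequality. ∎

**Proof of Lemma B.3.** The affinity $1-H^2/2$ is multiplicative over finite products, and $1-\prod_j(1-x_j)\le\sum_jx_j$ for $x_j\in[0,1]$. This proves the bound for finite products. Cylinder events generate the product $\sigma$-algebra, so the TV distance of two infinite products is the supremum of the distances between their finite marginals. ∎

**Proof of Lemma B.4.** Consider finite sums $\sum_if_i(\theta)g_i(\omega)$, with $f_i$ continuous and $g_i$ bounded and measurable. They are dense in $L^1(\Theta\times\Omega)$. Translation acts continuously on each such sum, because continuous functions on the compact group $\Theta$ are uniformly continuous. Translations are isometries of $L^1$, so they act continuously on every element of $L^1$. Apply this to $\mathbf 1_G$. ∎

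## G Relaxation of the Measurability Assumption

Call a map $A(S,r)$ *measurable for each distribution* if, for every $D$, it is jointly measurable after $S$ is restricted to some set of probability one under $D$. This is enough to define replicability. It does not permit the averaging over distributions used in Section D, and under this convention the answer changes.

**Proposition G.1.** *Let $M$ be a $\rho$-TV-indistinguishable algorithm on $m$ samples with failure probability $\beta$. There are a seed space and a map on $2m$ samples that is measurable for each distribution, is $6\rho$-replicable, and has failure probability $\beta+\rho$.*

**Proof.** Let $P\wedge Q$ denote the measure with density $\min\{p,q\}$. Define $M'_{S_1,S_2}$ to be $M_{S_1}\wedge M_{S_2}$, with the missing mass placed on $\bot$. Its distance from $M_{S_1}$ is at most $\mathrm{TV}(M_{S_1},M_{S_2})$. Hence $M'$ is $3\rho$-TV-indistinguishable and has failure probability $\beta+\rho$.

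Fix $D$, and let $\bar M$ be $\mathbb EM_S$ plus a unit mass at $\bot$. For fixed $S_1$, the part of $M_{S_1}$ that is singular to $\bar M$ is carried by an $\bar M$-null set. That set is $M_{S_2}$-null for almost every $S_2$. Absolute continuity is a measurable condition by (2), so Fubini's theorem gives
$$M'_{S_1,S_2}\ll\bar M\qquad D^{2m}\text{-almost surely}.\tag{6}$$

By Zorn's lemma, choose a maximal family $(\mu_i)_{i\in I}$ of pairwise singular probability measures on the output space. This choice does not involve $D$. For a law $P$, let $p_i$ be its density (2) against $\mu_i$, and let $I(P)=\{i:\int p_i\,d\mu_i>0\}$.

The measures $p_i\mu_i$ are pairwise singular and bounded by $P$, so $I(P)$ is countable. Moreover, $P=\sum_{i\in I(P)}p_i\mu_i$. Indeed, a nonzero remainder would be singular to every $\mu_i$, contradicting maximality.

Let the seed contain an independent Poisson process for every $i\in I$, with intensity $\mu_i\otimes\mathrm{Leb}\otimes\mathrm{Leb}$. Given $P$, run Algorithm 1 on
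$$\{(i,y,v):i\in I(P),\ 0<v<p_i(y)\}$$
and return $y$. Any two laws $P,Q$ involve only countably many indices, and their regions intersect in measure $1-\mathrm{TV}(P,Q)$. By Lemma B.1, the marginals are correct and the disagreement probability is at most $2\,\mathrm{TV}(P,Q)$.

Apply this sampler to $P=M'_{S_1,S_2}$. On the event (6), $I(P)$ is contained in the fixed countable set $I(\bar M)$. The resulting map is therefore jointly measurable on that event. It is $6\rho$-replicable and has the failure probability of $M'$. ∎

This construction uses the axiom of choice and uncountably many independent processes. By Theorem 4.1, no jointly measurable algorithm can replace it.
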